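# The power needed to remember: steady-state limits to information harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory driven without feedback by a Markov sensor holds information about the past of the sensor. Bo, Del Giudice and Celani bounded this information by the total entropy produced, which diverges with time in a nonequilibrium steady state. For finite, bipartite, continuous-time devices at steady state, we bound it at all times by the entropy production *rate* $\sigma$ of the memory. If the memory reads a two-valued output of the sensor, then $\sigma\ge l+\gamma\mathcal R$. Here $l$ is the learning rate, $\mathcal R$ is the best signal-to-noise ratio with which the memory represents the past, and $\gamma>0$ depends only on the sensor. For two-state sensors we find the optimal $\gamma$. With a two-valued output, $M$ memory states therefore hold at most $\log[1+(M-1)\sigma/(\sigma+\gamma)]$ nats, and this is attained up to $O(\log\log M)$. With three or more output values the signal-to-noise inequality fails, but the information is still at most $\log(1+CM2^M\sigma)$, with $C$ depending only on the sensor.

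**Introduction.—** Keeping a record of a fluctuating signal costs free energy. Bo, Del Giudice and Celani [1] quantified this for a sensor $y$ that drives a memory $x$. Let $\mathcal S_t$ and $\mathcal S^Y_t$ be the entropies produced in a time $t$ by the device and by the sensor alone. Let $\mathcal I_t$ be the information that the final memory state carries about the sensor path, given the final sensor state. They proved

$$\big\langle e^{-\mathcal S_t+\mathcal S^Y_t+\mathcal I_t}\big\rangle=1,\qquad \langle\mathcal S_t-\mathcal S^Y_t\rangle\ge\langle\mathcal I_t\rangle. \tag{1}$$

Thus nothing is stored at equilibrium. In a dissipative steady state, however, the left side of the inequality grows linearly while the right side saturates. The inequality leaves open whether a given amount of information can be maintained with arbitrarily little power.

Other work relates power to different quantities. The dissipation rate bounds the learning rate [2, 3], which need not reflect how much is stored [4]. This bound has been refined by uncertainty relations for the currents of a subsystem [5]. Chen and Limmer [6] bound the lag of a driven network by its dissipation times a relaxation time of the network itself. Closest to our question, Das, Rao and Iyengar [7] bound the information about the *present* signal by the dissipation rate times a constant of the signal. For the history they show that the information vanishes at zero dissipation.

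Here we bound the information about the entire history by the dissipation rate, uniformly over the wiring and the rates of the memory. Unlike in [7], the size of the memory must enter. For two-valued outputs we determine how it does.

**Formulation of the problem.—** The following assumptions hold throughout. The pair $(x,y)$ is a finite irreducible continuous-time Markov chain in its steady state $p(x,y)$, and every transition has a reverse. The chain is bipartite, meaning that $x$ and $y$ never jump together. The sensor has at least two states, with rates $\chi(y\to y')$ independent of $x$ and escape rates $w_y$. It may include a Markovian environment. The memory has $M\ge2$ states and rates $\xi(x\to x'|y)$.

The memory *reads the output* $a(y)$ if its rates depend on $y$ only through $a(y)$. The output is *binary* if it takes two values. Examples are the occupancy of one receptor in a fluctuating environment, and the on/off activity of a receptor cluster with hidden methylation states.

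Write $p_y(x)=p(x|y)$. Then $\langle\mathcal S_t-\mathcal S_t^Y\rangle=\sigma t$, and the dissipation rate $\sigma$ and the learning rate $l$ are

$$\sigma=\sum_{y,\,x\ne x'}p(x,y)\,\xi(x\to x'|y)\log\frac{\xi(x\to x'|y)}{\xi(x'\to x|y)},\qquad l=\sum_{y\ne y'}p(y)\chi(y\to y')D_{KL}(p_y\|p_{y'}). \tag{2}$$

**Harvested information and its signal-to-noise ratio.—** Take the present time to be $0$ and let $\mathcal H=y_{(-\infty,0]}$ be the history. The information of [1] is

$$\mathcal I_t=\log\frac{p(x_0|y_{[-t,0]})}{p(x_0|y_0)}. \tag{3}$$

Its mean increases with $t$ to $I_\infty=I(x_0:\mathcal H\,|\,y_0)$.

A *readout* is any real function $\phi$ of the memory state. As in [8, 9], we split its variance at given $y_0=y$ into a signal and a noise:

$$V=\operatorname{Var}\big(\mathbb E[\phi(x_0)|\mathcal H]\ \big|\ y_0=y\big),\qquad W=\mathbb E\big[\operatorname{Var}(\phi(x_0)|\mathcal H)\ \big|\ y_0=y\big]. \tag{4}$$

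Let $\mathcal R$ be the smallest number such that $V\le\mathcal RW$ for all $\phi$ and $y$.

**An information-dissipation inequality for all times.—** Our main result is the following. *For every sensor with a binary output there is $\gamma>0$ such that every memory reading this output, of any size and with any rates, obeys*

$$\sigma\ \ge\ l+\gamma\,\mathcal R. \tag{5}$$

*For a sensor with two states $0,1$, the largest such constant is*

$$\gamma=2\nu,\qquad \nu=\frac{w_0w_1}{w_0+w_1}. \tag{6}$$

This strengthens the bound $\sigma\ge l$ of [2, 3]. For a two-state receptor $\nu$ is the binding frequency, so a signal-to-noise ratio $\mathcal R$ costs an entropy of at least $2\mathcal R$ per binding event. The form is that of the thermodynamic uncertainty relation [10]. Here, however, the observable is an arbitrary function of the instantaneous state, and the signal is the history of the input.

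Under the same hypothesis, (5) implies for every $t$

$$e^{\langle\mathcal I_t\rangle}\le\big\langle e^{\mathcal I_t}\big\rangle\le1+(M-1)\frac{\sigma}{\sigma+\gamma}. \tag{7}$$

It also adds to the inequality in (1) a term that is extensive in time:

$$\langle\mathcal S_t-\mathcal S^Y_t\rangle\ \ge\ \langle\mathcal I_t\rangle+\gamma t\,\frac{e^{I_\infty}-1}{M-e^{I_\infty}}. \tag{8}$$

**Memory size can replace power.—** Fix a sensor with a binary output, and a unit of time. Let $I^*(M,q)$ be the supremum of $I_\infty$ over memories that read this output, have at most $M$ states and satisfy $\sigma\le q$. *There is a constant $C$, depending only on the sensor, such that for all $M\ge3$ and $q>0$*

$$-16\log\log M-C\ \le\ I^*(M,q)-\log\big(1+M\min\{q,1\}\big)\ \le\ C. \tag{9}$$

The least power that sustains a fixed positive amount of information is therefore $1/M$, up to a polylogarithmic factor, as $M\to\infty$. A power $M^{-s}$ with $0\le s\le1$ can fill asymptotically a fraction $1-s$ of the capacity $\log M$, and no more. The device that achieves this is idle most of the time, and occasionally copies a short stretch of the output.

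**Sensors with richer outputs.—** The binary hypothesis in (5) is necessary. *If the output takes three or more values, there are two-state memories reading it with $\mathcal R\to\infty$ and $\sigma=O(\log\mathcal R)$.* A binary output can only alternate, so its history lies in the switching times, and precise timing is expensive. A richer output also carries information in the order of its values, which is cheap to record precisely.

A bound uniform in time nevertheless survives. *For every sensor there is $C$ such that every memory obeys, for all $t$,*

$$\big\langle e^{\mathcal I_t}\big\rangle\le1+C\,M\,2^M\sigma. \tag{10}$$

*If the escape rates of the memory are at most $\kappa$, then also*

$$\mathcal R\le C_\kappa\sigma,\qquad \big\langle e^{\mathcal I_t}\big\rangle\le1+C_\kappa M\sigma, \tag{11}$$

*where $C_\kappa$ depends only on $\kappa$ and the sensor.* By (10), for a given sensor and memory size, no separation of time scales can keep the information positive while the power tends to zero.

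**Biochemical memories.—** In the example of [1], receptors act on $N$ identical two-state proteins that switch independently given the receptor path, and the memory is the number of active proteins. The size of the memory then drops out:

$$I_\infty\le\frac{\sigma}{2\nu}\quad\text{for one receptor},\qquad I_\infty\le C\sigma\quad\text{for any fixed number of receptors}. \tag{12}$$

The constant $C$ depends neither on $N$ nor on the protein rates. With one receptor, the saturation level of the information, computed numerically in [1], never exceeds half the entropy produced per binding event.

**Conclusions and discussion.—** At steady state, information about the past is limited by power and memory size together. For binary outputs, (9) gives the trade-off to within a double logarithm.

Our setting is narrower than that of (1), which also covers transients, discrete time and simultaneous jumps. For outputs with three or more values and unbounded memory rates, we have not determined the optimal dependence on $M$. In particular, we do not know whether the factor $2^M$ in (10) can be replaced by a polynomial.

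## Proofs.

The idea is to reveal the sensor path backwards from the present. The law of the memory at the far end of the revealed window is then always one of the fixed laws $p_y$, whose currents are controlled by $\sigma$.

Below, $C$ and $c$ are positive constants that depend only on the sensor and its output, and may change from line to line. Subscripts show further dependence. The sensor has $n_Y$ states, and $w=\max_yw_y$. We write $p_y(u)=\sum_xp_y(x)u(x)$ and

$$L_yu(x)=\sum_{x'}\xi(x\to x'|y)[u(x')-u(x)].$$

The reversed sensor $z_t=y_{-t}$, taken right-continuous, is Markov with rates $\chi^*(y\to y')=p(y')\chi(y'\to y)/p(y)$. It has the same graph and escape rates as $y$. Stationarity of $p(x,y)$ reads

$$d_y(u):=p_y(L_yu)=-\sum_{y'}\chi^*(y\to y')\,[p_{y'}(u)-p_y(u)]\quad\text{for all }u. \tag{13}$$

Since there is no feedback, the law of $x_{-t}$ given $y_{[-t,0]}$ is $p_{z_t}$. The law of $x_0$ given $y_{[-t,0]}$ is therefore $\mu_t=p_{z_t}U_t$, where the stochastic matrix $U_t$ solves $\dot U_t=L_{z_t}U_t$ with $U_0=1$.

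**Signal and noise.—** Fix $z_0=y$ and a readout $\phi$. Put $u_t=U_t\phi$ and $m_t=p_{z_t}(u_t)$. The pair $(z_t,u_t)$ is Markov, $u_t$ is continuous, and $m_t$ is a bounded martingale converging to $\mathbb E[\phi(x_0)|\mathcal H]$.

Let $t_1<t_2<\dots$ be the jump times of $z$, and let $\eta_i$ be the jump of $m$ at $t_i$. As $m$ is smooth between jumps,

$$V=\mathbb E\sum_i\eta_i^2=\mathbb E\int_0^\infty\sum_r\chi^*(z_t\to r)\,[p_r(u_t)-p_{z_t}(u_t)]^2\,dt. \tag{14}$$

Let $\Gamma_yu(x)=\sum_{x'}\xi(x\to x'|y)[u(x')-u(x)]^2$ and $\mathcal E_y(u)=p_y(\Gamma_yu)$. By (13) applied to $u^2$, the drift of $p_{z_t}(u_t^2)$ is $2p_z(uL_zu)-p_z(L_zu^2)=-\mathcal E_z(u)$. Since $p_{z_t}(u_t^2)\ge m_t^2$,

$$\mathbb E\int_0^\infty\mathcal E_{z_t}(u_t)\,dt\le p_y(\phi^2)-\mathbb E\,m_\infty^2=W. \tag{15}$$

**Dissipation in excess of the learning rate.—** For a pair $\{x,x'\}$ put $F=p_y(x)\xi(x\to x'|y)$ and $F'=p_y(x')\xi(x'\to x|y)$. Let $\sigma_y=\sum_{\{x,x'\}}(F-F')\log(F/F')\ge0$. Then

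$$\sum_yp(y)\sigma_y=\sigma-\sum_yp(y)\,d_y(\log p_y)=\sigma-l. \tag{16}$$

For the last step, (13) turns the subtracted sum into $\sum p(y')\chi(y'\to y)[p_y(\log p_y)-p_{y'}(\log p_y)]$. Stationarity of the sensor lets us replace $p_y(\log p_y)$ by $p_{y'}(\log p_{y'})$, which gives $l$.

Next, $d_y(u)=\sum_{\{x,x'\}}(F-F')[u(x')-u(x)]$. As in [11], we use the Cauchy–Schwarz inequality and $2(F-F')^2/(F+F')\le(F-F')\log(F/F')$. Together with (15) this gives

$$d_y(u)^2\le\tfrac12\sigma_y\,\mathcal E_y(u),\qquad B:=\mathbb E\int_0^\infty d_{z_t}(u_t)^2dt\le\tfrac12\big(\max_y\sigma_y\big)W. \tag{17}$$

**Two-state sensors.—** By (13), the integrand in (14) equals $d_{z_t}(u_t)^2/w_{z_t}$. Also $\nu=p(y)w_y$ for both states, so (16) gives $\sigma_y/w_y\le(\sigma-l)/\nu$. Then (17) and (15) yield $V\le(\sigma-l)W/(2\nu)$, which is (5) with $\gamma=2\nu$.

For optimality, take a ring of $M=n^6$ states. When $y=1$, the memory steps by $\pm1$ at rates $n^4\pm n^3$. When $y=0$, each $x\ne0$ jumps to $0$ at rate $M^2$, with reverse rate $1/M$. Equation (13) gives $M^2p_0(x\ne0)\le1+w_0$. Hence, as $n\to\infty$,

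$$\sigma=2p(1)\,n^3\log\frac{n+1}{n-1}+O(\log n)\sim4p(1)\,n^2.$$

Condition on $y_0=1$. The time $\tau$ since the last sensor jump is exponential with rate $w_1$. The net number $X$ of steps since then satisfies $\mathbb E(X-2n^3\tau)^2=2n^4/w_1$ and $\mathbb EX^4=O(M^2)$. The starting point of these steps has law $p_0$ and is independent of $X$.

Let $\phi(x)$ be the representative of $x$ in $(-M/2,M/2]$. It differs from $X$ only if $|X|\ge M/2$ or the starting point is not $0$. Therefore

$$\mathbb E(\phi(x_0)-X)^2\le16\,\mathbb EX^4/M^2+O(M^{-2})(M^2+\mathbb EX^2)=O(1).$$

Since $\tau$ is a function of $\mathcal H$, we get $W\le(2+o(1))n^4/w_1$, while $V+W\sim4n^6/w_1^2$. Thus $\sigma/\mathcal R\le2p(1)w_1+o(1)=2\nu+o(1)$, which proves (6).

**Binary outputs.—** By (16) and (17), inequality (5) follows from $V\le CB$, which we now prove. Let $\mathbb E_{r,u}$ refer to the process $(z_t,u_t)$ started at $(r,u)$. For an integer $J$ and a time $T$, define

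$$\mathcal D(r,u)=\mathbb E_{r,u}\int_0^{\min\{t_J,T\}}d_{z_t}(u_t)^2dt,\qquad \mathcal V(r,u)=\mathbb E_{r,u}\sum_{i\le J}\eta_i^2.$$

We claim that for every $\delta>0$ there are $J,T,C_\delta$, independent of the memory, such that

$$[p_r(u)-p_{r'}(u)]^2\le C_\delta\,[\mathcal D(r,u)+\mathcal D(r',u)]+\frac\delta J\,\mathcal V(r,u)\quad\text{whenever }a(r)=a(r'). \tag{18}$$

*The claim implies $V\le CB$.* Fix $s$ and $u$. Let $\Omega$ be the maximum of $|p_r(u)-p_{r'}(u)|$ over pairs with equal output, where $r$ is a neighbour of $s$ and $r'$ is $s$ or a neighbour of $s$. By (13), every neighbour $r$, including those with the other output, satisfies $|p_r(u)-p_s(u)|\le C(\Omega+|d_s(u)|)$. By (18), the integrand in (14) at $(s,u)$ is then at most

$$Cd_s(u)^2+C_\delta\mathcal D(s,u)+\sum_r\chi^*(s\to r)\Big[C_\delta\mathcal D(r,u)+\frac{C\delta}J\mathcal V(r,u)\Big].$$

Integrate along $(z_t,u_t)$ and average. The Markov property gives $\mathbb E\int\mathcal D(z_t,u_t)\,dt\le TB$. The sum over $r$ becomes a sum over jumps, for which

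$$\mathbb E\sum_i\mathcal D(z_{t_i},u_{t_i})\le JB,\qquad \mathbb E\sum_i\mathcal V(z_{t_i},u_{t_i})\le JV.$$

Thus $V\le C_\delta B+C\delta V$. Since $V$ is finite, it suffices to take $\delta=1/(2C)$.

*Runs.* Call a maximal interval on which $a(z_t)$ is constant a run. For a run starting at $s$, let $G(s,s')$ be the mean time it spends at $s'$, and let $\Pi(s,s')$ be the probability that the next run starts at $s'$. We use three facts about the sensor.

(i) Given the earlier path of $z$, the length of a run has density at most $w$. Its mean length and mean number of jumps are at most $C$.

(ii) Let $b\ge2$ and $t\in[1/b,b]$, and count only paths with at most $n_Y$ jumps. If $G(s,s')>0$, the run is still in progress and at $s'$ at time $t$ with probability at least $c_b$. If $\Pi(s,s')>0$, it ends at time $t$ by a jump to $s'$ with density at least $c_b$. Indeed, a shortest admissible path contributes a continuous positive function of $t>0$.

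(iii) Let $\mathcal B$ be the set of states with output $a(r)$ that have a neighbour with the other output. For even $k\ge2$, the law $\Pi^k(r,\cdot)$ is supported on $\mathcal B$. The sensor graph is connected and its edges go both ways, so $\Pi^2$ is irreducible on $\mathcal B$ with positive diagonal. Hence some even power $\Pi^{k_0}$ is positive on $\mathcal B\times\mathcal B$. Moreover $\sum_s|\Pi^k(r,s)-\Pi^k(r',s)|\le C\lambda^k$ for some $\lambda<1$.

*Proof of the claim.* Fix an even $k>k_0$. For arbitrary durations $\tau_1,\dots,\tau_k$, put $v_0=u$ and $v_j=e^{\tau_jL^{(j)}}v_{j-1}$, where $L^{(j)}$ is the memory generator in the $j$th run. Because the output is binary, $L^{(j)}$ is the same for all sensor paths from $r$ or $r'$.

For $s$ with the output of the $j$th run, Dynkin's formula and (13) give

$$e_j(s):=\sum_{s'}\Pi(s,s')\,p_{s'}(v_j)-p_s(v_{j-1})=\int_0^{\tau_j}d_s\big(e^{tL^{(j)}}v_{j-1}\big)dt-\sum_{s'}G(s,s')\,d_{s'}(v_j).$$

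Telescope from $r$ and from $r'$, and use (iii). For any real $\beta$,

$$|p_r(u)-p_{r'}(u)|\le C\lambda^k\max_{s\in\mathcal B}|p_s(v_k)-\beta|+\sum_{j=1}^k\sum_s\big[\Pi^{j-1}(r,s)+\Pi^{j-1}(r',s)\big]\,|e_j(s)|. \tag{19}$$

We now choose the durations at random. Start the process at $(r,u)$. Let $\tau_1,\dots,\tau_{k-k_0}$ be the lengths of its first runs, let $\theta$ be their sum, and put $\beta=m_\theta$. Take the last $k_0$ durations independent and uniform on $[1,2]$.

Let $A$ be the event that the first $k-k_0$ runs have lengths in $[1/b,b]$ and at most $b$ jumps in total. By (i) and Markov's inequality, some integer $b$ with $2\le b\le Ck$ gives $\mathbb P(A)\ge1/2$. Set $J=b+kn_Y+1$ and $T=kb$. Square (19), multiply by $1_A$ and average.

For the first term, let $\theta'$ be the earlier of the end of the $k$th run and the $(k_0n_Y)$th jump after $\theta$. Apply (ii) with its parameter equal to $2$, and the positivity of $\Pi^{k_0}$. Given its path up to $\theta$, the true process realizes any durations in $[1,2]^{k_0}$ and any endpoint $s\in\mathcal B$ with density at least $c$, using at most $k_0n_Y$ jumps. On such paths $m_{\theta'}=p_s(v_k)$. Hence

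$$\mathbb E\Big[1_A\max_{s\in\mathcal B}(p_s(v_k)-m_\theta)^2\Big]\le C\,\mathbb E_{r,u}\big[1_A(m_{\theta'}-m_\theta)^2\big]\le C\,\mathcal V(r,u),$$

with $C$ independent of $k$.

For the other terms, the durations have density at most $C_k$ on $[1/b,b]^k$, by (i). Suppose $\Pi^{j-1}(r,s)>0$. By (ii), the process from $r$ begins its $j$th run at $s$ after durations $\tau_1,\dots,\tau_{j-1}$ with density at least $c_k$. From there, with probability at least $c_k$, it stays at $s$ up to any given time $t\le b$. Also with probability at least $c_k$, it is at any given $s'$ with $G(s,s')>0$ at time $\tau_j$ of the run. All these paths use fewer than $J$ jumps and time at most $T$. The formula for $e_j(s)$ therefore gives $\mathbb E[1_Ae_j(s)^2]\le C_k\mathcal D(r,u)$. The same argument applies with $r'$ in place of $r$.

We obtain (18) with coefficient $C\lambda^{2k}$ in front of $\mathcal V$. Since $J\le Ck$, this is below $\delta/J$ for large $k$. This proves the claim, and hence (5).

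**From signal-to-noise ratio to information.—** This step holds for every sensor. For the indicator $\phi=1_x$ we have $V+W=p_y(x)[1-p_y(x)]$. Also $\operatorname{Var}(\mu_t(x)|y_0=y)\le V\le(V+W)\mathcal R/(1+\mathcal R)$. Consequently

$$\big\langle e^{\mathcal I_t}\,\big|\,y_0=y\big\rangle=1+\sum_x\frac{\operatorname{Var}(\mu_t(x)|y_0=y)}{p_y(x)}\le1+(M-1)\frac{\mathcal R}{1+\mathcal R}. \tag{20}$$

With (5) and Jensen's inequality, this proves (7) and the upper bound in (9). It also gives $\mathcal R\ge(e^{I_\infty}-1)/(M-e^{I_\infty})$.

Since $\mu_t$ is a martingale, the drift of $\sum_x\mu_t(x)\log\mu_t(x)$ is $\sum_r\chi^*(z_t\to r)D_{KL}(p_rU_t\|p_{z_t}U_t)$. By data processing, its stationary mean is at most $l$. Thus $\langle\mathcal I_t\rangle\le lt$, and multiplying (5) by $t$ gives (8).

**A memory that attains the bound.—** We prove the lower bound in (9). All time-one transition probabilities of the sensor are positive. So in the sequence $a(y_1),a(y_2),\dots$, each symbol has conditional probability in $[c_1,1-c_1]$ for some $c_1>0$. Set

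$$\ell=\lceil C\log M\rceil,\qquad n=\ell^6,\qquad K=\frac{c_1M}{n+1},\qquad \epsilon=c_2\min\{q,1\}\,\ell^{-8},$$

with $c_2<1$ chosen below. We may assume $K\epsilon\ge1$. Otherwise $M\min\{q,1\}\le C\ell^{14}$, and the bound follows from $I^*\ge0$.

We use Tunstall's parsing tree [12]. Its internal nodes are the words that begin this sequence with probability greater than $1/K$. Each leaf has probability in $(c_1/K,1/K]$. Hence there are at most $K/c_1$ leaves and fewer internal nodes. The depth is at most $\ell$ if the constant in $\ell$ is large enough.

The memory has one state for each leaf and $n$ clock stages for each internal node, so at most $M$ states. Three independent Poisson processes drive it:

- *Ticks*, at rate $n$, advance the clock. The $n$th tick at a node appends the current output to the word and restarts the clock. Ticks do nothing at a leaf.
- *Resets*, at rate $\epsilon$, send the memory to the first stage of the root.
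- *Errors*, at rate $\epsilon/\ell$, send it to a uniformly chosen state.

All rates between distinct states lie in $[\epsilon/(\ell M),\,n+2]$, and $\epsilon\ge1/M$. So every logarithm in the formula for $\sigma$ is at most $C\ell$. The mean number of memory jumps per unit time is at most $2\epsilon(1+n\ell)$. Therefore $\sigma\le C\epsilon\ell^8\le q$ for small enough $c_2$.

Let the last reset before time $0$ occur at $-\tau$, and put $\hat\tau=\lceil\ell^2\tau\rceil/\ell^2$. Let $\hat x$ be the leaf spelled by $a(y_{j-\hat\tau})$, $j=1,2,\dots$, in the two-sided stationary process. Then $x_0=\hat x$ unless one of four events occurs:

1. An error occurs in $[-\tau,0]$. This has probability at most $1/\ell$.
2. $\tau\le\ell+1$. This has probability at most $\epsilon(\ell+1)$.
3. For some $j\le\ell$, the $(nj)$th tick after the reset is more than $\ell^{-2}$ away from $j-\tau$. By Kolmogorov's inequality, this has probability at most $\ell^5/n=1/\ell$.
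4. The sensor jumps within $2\ell^{-2}$ of $j-\hat\tau$ for some $j\le\ell$. This has probability at most $4w/\ell$.

The total is at most $C/\ell$. Outside event 2, $\hat x$ can be computed from $(\mathcal H,\hat\tau)$. Writing $H$ for Shannon entropy, Fano's inequality gives $H(x_0|\mathcal H,\hat\tau)\le C$ and $H(\hat x|x_0)\le C$.

As $\hat\tau$ is independent of the sensor, $H(\hat x)\ge\log K$. The variable $\ell^2\hat\tau$ is geometric, so $H(\hat\tau)\le1+\log(1+\ell^2/\epsilon)$. Hence

$$I_\infty\ge H(x_0)-\log n_Y-H(x_0|\mathcal H)\ge\log\frac{K\epsilon}{\ell^2}-C\ge\log\big(1+M\min\{q,1\}\big)-16\log\ell-C.$$

**Three output values.—** Consider the connected components of the level sets of $a$ in the sensor graph. If each bordered only one output value, connectedness would allow only two values in all. So some component borders two different values $\alpha_0,\alpha_1$. Fix a state $y$ in this component.

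Take $x\in\{0,1\}$ and $k\ge2$. When the output is $\alpha_i$, the memory jumps to $i$ at rate $k$ and leaves $i$ at rate $1$. Otherwise it is frozen. Any two fast jumps are separated by a slow jump or a sensor jump, so $\sigma\le C\log k$.

Let $\psi\in\{0,1\}$ record which of $\alpha_0,\alpha_1$ was seen last. Given $y_0=y$, it is a nonconstant function of $\mathcal H$. The last sojourn in a sensor state with one of these outputs has exponential length with rate at most $w$. Therefore $\mathbb P(x_0\ne\psi|y_0=y)\le(1+w)/k$. For $\phi(x)=x$ this gives $W\le C/k$, while $V+W\to\operatorname{Var}(\psi|y_0=y)>0$ as $k\to\infty$. Thus $\mathcal R\ge ck$ for large $k$.

**Arbitrary sensors.—** Define

$$\Delta(f)=\max_{r,r'}|p_r(f)-p_{r'}(f)|,\qquad \mathcal N_s(u)=\int_0^\infty e^{-w_st}\,\mathcal E_s(e^{tL_s}u)\,dt.$$

By (13) and irreducibility of the sensor, $c\,\Delta(f)\le\max_s|d_s(f)|\le w\,\Delta(f)$. We first show that for $0\le u\le1$ and $0\le\tau\le1$,

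$$\Delta(e^{\tau L_s}u-u)^2\le C\sigma\,[\mathcal N_s(u)+\sigma]. \tag{21}$$

*Proof of (21).* The Hellinger distance, defined by $h(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$, satisfies $h^2\le D_{KL}(P\|Q)$ and

$$[P(f)-Q(f)]^2\le2h^2\,[P(f^2)+Q(f^2)],\qquad Q(f^2)\le2P(f^2)+2h^2\|f\|_\infty^2. \tag{22}$$

From $l\le\sigma$ and the triangle inequality, $h(p_r,p_{r'})^2\le C\sigma$ for all $r,r'$. So $\Delta(f)^2\le C\sigma[p_s(f^2)+\sigma]$ whenever $|f|\le1$. It remains to bound $p_s((e^{\tau L_s}u-u)^2)$.

Put $\theta=\tau/2$ and $Z=e^{\theta L_s}$. Let $P(x,x')=p_s(x)Z(x,x')$ and $Q(x,x')=P(x',x)$.

Given the sensor path on $[0,\theta]$, the quantity $\mathcal S_\theta-\mathcal S_\theta^Y$ is a log-likelihood ratio [1, 13]. It compares the law of the memory path with the time reversal of the law obtained by starting from $p_{y_\theta}$ under the reversed sensor path. Its conditional mean is thus a nonnegative relative entropy. When the sensor stays at $s$, keeping only the endpoints shows that this mean is at least $D_{KL}(P\|Q)$. That event has probability $p(s)e^{-w_s\theta}$, so $h(P,Q)^2\le C\sigma$.

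Let $f(x,x')=u(x')-Zu(x)$. Equation (13) gives $p_sL_s\le w_sp_s$ entrywise, and hence $p_se^{tL_s}\le e^{w_st}p_s$. Therefore

$$P(f^2)=p_s\big(Z(u^2)-(Zu)^2\big)=\int_0^\theta\big(p_se^{(\theta-t)L_s}\big)\big(\Gamma_se^{tL_s}u\big)\,dt\le C\mathcal N_s(u).$$

Jensen's inequality gives $Q(f^2)\ge p_s((u-Z^2u)^2)$. Since $Z^2=e^{\tau L_s}$, the second inequality in (22) completes the proof of (21).

*Summing over jumps.* By (16) and (17), $\int_0^1d_s(e^{\tau L_s}u)^2d\tau\le C\sigma\mathcal N_s(u)$. Together with (21), this gives $d_s(u)^2\le C\sigma[\mathcal N_s(u)+\sigma]$.

Take $\phi=1_x$, and write $s_i=z_{t_i}$ and $v_i=u_{t_i}$. There is a fixed $J$ such that, with probability at least $c$ given the path up to $t_i$, the states $s_i,\dots,s_{i+J}$ cover the sensor and each of these sojourns lasts at most one time unit. For $i\le j\le i+J$,

$$|d_{s_j}(v_i)|\le|d_{s_j}(v_j)|+w\sum_{i\le k<j}\Delta(v_{k+1}-v_k).$$

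On that event, therefore, $\Delta(v_i)^2\le C\sigma\sum_{j=i}^{i+J}[\mathcal N_{s_j}(v_j)+\sigma]$. The left side is known at time $t_i$ and bounds $\eta_i^2$, so

$$\eta_i^2\le C\sigma\,n_i+C\sigma^2,\qquad n_i=\mathbb E\Big[\sum_{j=i}^{i+J}\mathcal N_{s_j}(v_j)\,\Big|\,z_{[0,t_i]}\Big]. \tag{23}$$

Distinguishing whether or not $\eta_i^2\ge2C\sigma^2$, we get $\eta_i^2\le C\sigma(n_i+|\eta_i|)$ with a new constant. By (15), $\mathbb E\sum_in_i\le(J+1)W$. Hence

$$V\le C\sigma\Big(W+\mathbb E\sum_i|\eta_i|\Big). \tag{24}$$

*Total variation.* We realize the memory by random maps, as in coupling from the past [14]. Attach to each triple $(x',x'',s)$ an independent Poisson process of rate $\xi(x'\to x''|s)$. Its points move the memory from $x'$ to $x''$ if the sensor is at $s$.

Let $A_t$ be the set of states at time $-t$ that are carried to $x$ at time $0$. Then $\tilde m_t=p_{z_t}(A_t)$ is the probability that $x_0=x$, given the sensor path and the Poisson points in $[-t,0]$. It is a nonnegative martingale with mean $p_y(x)$, and it takes values in a fixed set of at most $n_Y2^M$ numbers.

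For consecutive values $\alpha<\beta$ in this set, Doob's upcrossing inequality bounds $\beta-\alpha$ times the mean number of upcrossings of $[\alpha,\beta]$ by $\sup_t\mathbb E(\tilde m_t-\alpha)^+\le p_y(x)$. Summing over the gaps bounds the mean upward variation of $\tilde m$ by $n_Y2^Mp_y(x)$. Its mean downward variation equals its mean upward variation.

Finally, $\eta_i$ is the conditional mean of the jump of $\tilde m$ at $t_i$, given the sensor path. So $\mathbb E\sum_i|\eta_i|\le2n_Y2^Mp_y(x)$. As $W\le p_y(x)$, (24) gives $V\le C2^M\sigma\,p_y(x)$. The equality in (20) then yields (10).

*Bounded rates.* Equation (13) gives $(w_s+\kappa)p_s\ge\chi^*(s\to r)\,p_r$. Iterating along paths, $p_r\le C_\kappa p_s$ for all $r,s$. The first inequality in (22) then gives $\Delta(f)^2\le C_\kappa\sigma\,p_s(f^2)$ for all $f$.

Also $(L_su)^2\le\kappa\,\Gamma_su$, so $p_s((e^{\tau L_s}u-u)^2)\le\kappa e^w\mathcal N_s(u)$ for $\tau\le1$. Thus (21) and (23) hold for every readout, with constant $C_\kappa$ and without the terms in $\sigma^2$. Summing (23) gives $V\le C_\kappa\sigma W$, and (20) completes the proof of (11).

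**Independent proteins.—** Each two-state protein $x^i$ forgets its initial condition, so the proteins are independent given $\mathcal H$. By data processing and subadditivity of entropy,

$$I_\infty\le H(x^1_0,\dots,x^N_0|y_0)-\sum_iH(x^i_0|\mathcal H)\le N\,I(x_0^1:\mathcal H|y_0).$$

The combinatorial factors in the rates for the number $x$ of active proteins contribute only differences of $\log\binom Nx$ to the logarithms in $\sigma$. These have zero stationary mean, so one protein dissipates at rate $\sigma/N$. Applying (7) with (6), or (10), to one protein with $M=2$ gives (12).
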